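\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RPE}{\mathrm{RPE}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Your RPE-based Transformer Fails Only\\ on Constant Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative Positional Encoding (RPE) is a common way to give a Transformer access to the order of its tokens. Luo et al.\ (2022) proved that RPE-based Transformers are not universal approximators, because they map constant sequences to constant sequences, and modified the attention to obtain universality in $L^p$. We show that for T5, Shaw's RPE, DeBERTa, Transformer-XL and RoPE this obstruction is the only one, and we compute the best approximation error of every continuous target. In $L^p$, the unmodified model is already universal, with one head, one hidden neuron and no extra embedding dimensions. In the uniform norm, once the embedding width is twice the token dimension $d$, it approximates exactly the continuous functions that preserve constant sequences. For arbitrary input-independent biases, masks and multipliers we give necessary and sufficient conditions for universality in each norm. Finally, we prove that extra width is needed: with a bounded number of heads of bounded size, uniform universality requires width $3d/2-O(1)$, whatever the positional encoding.
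\end{abstract}

\section{Introduction}

A Transformer~\cite{vaswani} learns about the order of its input through a positional encoding. Absolute Positional Encoding (APE) adds a vector to the token at each position, and makes the model a universal approximator of continuous sequence-to-sequence functions~\cite{yun}. Many models use Relative Positional Encoding (RPE) instead, in which the attention logits depend on the offset between two tokens~\cite{shaw,xl,t5,deberta,rope}.

Luo et al.~\cite{luo} found a limitation of RPE. Softmax attention takes averages, so a sequence of identical tokens remains such a sequence in every layer, and some continuous functions cannot be approximated uniformly. They also gave two conditions on attention that suffice for universality, and designed Universal RPE-based (URPE) attention to meet them. This leaves open which functions an RPE-based Transformer \emph{can} approximate, and which conditions are necessary. Moreover, the negative result concerns the uniform norm and the positive one concerns $L^p$, so the two do not compare RPE with URPE in either norm.

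We answer these questions. For the usual RPEs, the best approximation error of a continuous function is exactly the error forced on constant sequences (Theorem~\ref{thm:main}). In $L^p$ this holds for every finite input measure, in the architecture of~\cite{luo}. In particular, the conclusion of their universality theorem holds for plain RPE, which violates their position-aware condition, and it holds with one head and one hidden neuron in place of two and four. In the uniform norm the formula holds at embedding width $2d$.

The formula comes from a general approximation theorem (Theorem~\ref{thm:closure}), which also gives necessary and sufficient conditions for universality (Theorem~\ref{thm:conditions}). Its widths are of interest even for APE. The recent constructions of de Feo~\cite{defeo} use width $2d+3$ or more, and for ReLU networks we reduce this to $2d$ in the uniform norm and to $d$ in $L^p$ on compact sets. A topological argument shows that $2d$ cannot be reduced below $3d/2-O(1)$ when the number and size of the heads are bounded (Theorem~\ref{thm:lower}). Consequently, for $d\ge5$, the classes proved to be $L^p$-universal in~\cite{yun,luo} are not uniformly universal.

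Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} gives the error formula, Section~\ref{sec:general} the general conditions, and Section~\ref{sec:lower} the lower bound. Related work and remaining questions follow, and the longer proofs are in the appendices.

\section{Preliminary}\label{sec:pre}

Fix a length $n\ge2$ and a token dimension $d\ge1$, and let $[n]=\{1,\dots,n\}$. The rows $X_i$ of a sequence $X\in\R^{n\times d}$ are its tokens. Let $\one\in\R^n$ be the all-one vector, and put
\[
J=\tfrac1n\one\one^\top,\qquad \Delta=\{X\in\R^{n\times d}:X_1=\dots=X_n\}.
\]
The elements of $\Delta$ are the \emph{constant sequences}, and $X\mapsto JX$ is the orthogonal projection onto them. Throughout, $\cD\subset\R^{n\times d}$ is nonempty and compact, and $1\le p<\infty$.

A block of width $m$ acts on $Z\in\R^{n\times m}$ by an attention layer followed by a feed-forward layer:
\begin{align*}
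\mathrm{Attn}(Z)&=Z+\sum_{h=1}^H A^h(Z)\,(ZW_V^h+\one c_V^h)\,W_O^h+\one c_O,\\
\mathrm{FFN}(Z)&=Z+\ReLU(ZW_1+\one c_1)\,W_2+\one c_2 .
\end{align*}
Here $W_V^h\in\R^{m\times d_H}$, $W_O^h\in\R^{d_H\times m}$, $W_1\in\R^{m\times r}$ and $W_2\in\R^{r\times m}$. The biases are row vectors, and each attention matrix $A^h(Z)\in\R^{n\times n}$ is continuous in $Z$. As in the universality proof of~\cite{luo}, linear maps carry biases and normalization is omitted. Either layer can be set to the identity, so the layers may be used in any order.

For a given kind of attention, $\Omega^{H,d_H,r}$ denotes the finite compositions of blocks of width $d$. This is the class studied in~\cite{yun,luo}. For $m\ge d$, we write $\Omega^{H,d_H,r}(m)$ for the maps $X\mapsto g(XW_{\rm in})W_{\rm out}$, where $g$ is a composition of blocks of width $m$, $W_{\rm in}\in\R^{d\times m}$ and $W_{\rm out}\in\R^{m\times d}$.

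\paragraph{Positional encodings.} Let $Q=ZW_Q+\one c_Q$ and $K=ZW_K+\one c_K$ be the $n\times d_H$ matrices of queries and keys. APE uses $A(Z)=\softmax(QK^\top)$ and adds a learnable matrix to the input of the first block. RPE and URPE use
\[
A_{\RPE}(Z)=\softmax(QK^\top+B),\qquad A_{\rm URPE}(Z)=\softmax(QK^\top+B)\odot C,
\]
where the bias $B$ may depend on $Z$, and $C$ is a learnable Toeplitz matrix. The results that we sharpen are the following.

\begin{theorem}[{\cite[Theorems 2 and 3]{luo}}]\label{thm:luo}
\textup{(i)} If $n>2$ and $0\in\cD$, there are continuous functions on $\cD$ at arbitrarily large uniform distance from all the classes $\Omega_{\RPE}^{H,d_H,r}$.

\textup{(ii)} Suppose that a head can realize $\softmax(Xu(Xu-c\one)^\top)$ for all $u\in\R^d$ and $c\in\R$ (the attentive condition). Suppose also that some head has $A(X)\one=v$ for all $X$, where $v$ has distinct entries (the position-aware condition). Then $\Omega^{2,1,4}$ approximates every continuous $f:\cD\to\R^{n\times d}$ in $L^p$ for Lebesgue measure.
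\end{theorem}

\paragraph{Standard RPEs.} We ask only that an RPE provide one suitable pattern with a learnable scale.

\begin{definition}\label{def:standard}
An RPE is \emph{standard} at head size $d_H$ if there is a function $b:\{1-n,\dots,n-1\}\to\R$ such that, for every $t\in\R$, a head can produce the input-independent logits $(QK^\top+B)_{ij}=t\,b(j-i)$, and one of the following holds:
\begin{itemize}
\item[(a)] $b(1)=1$, and $b(s)=0$ for $s\ne1$;
\item[(b)] the $2n-1$ numbers $b(s)$ are linearly independent over $\mathbb Q$.
\end{itemize}
\end{definition}

The four RPEs listed in~\cite[Section 2]{luo} are standard at $d_H=1$, and RoPE is standard at its smallest head size $d_H=2$.
\begin{itemize}
\item T5~\cite{t5} has a free scalar for each offset, so (a) holds with $Q=K=0$. Bucketing is harmless if the offset $1$ has its own bucket.
\item In Shaw's RPE~\cite{shaw} and DeBERTa~\cite{deberta}, the choice $Q=\one$, $K=0$ leaves the learnable logits $r_{i-j}$, so (a) holds.
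\item Transformer-XL~\cite{xl} with $Q=K=0$, and RoPE~\cite{rope} with constant queries and keys, produce all linear combinations of $\cos(j-i)$ and $\sin(j-i)$, since their first frequency is $1$. Take $b(s)=\cos s+\sin s$. By Lindemann's theorem $e^{\sqrt{-1}}$ is transcendental, so the numbers $1,\cos s,\sin s$ for $0<s<n$ are linearly independent over $\mathbb Q$. Hence (b) holds.
\end{itemize}

\section{Transformers with RPE Fail Only on Constant Sequences}\label{sec:main}

Our main result computes the distance from any continuous function to the RPE-based Transformers.

\begin{theorem}\label{thm:main}
Let the RPE be standard at head size $d_H$, let $H,r\ge1$, and let $f:\cD\to\R^{n\times d}$ be continuous.
\begin{itemize}
\item[\textup{(i)}] For every $m\ge2d$, with the convention that an empty maximum is $0$,
\[
\inf_{g\in\Omega_{\RPE}^{H,d_H,r}(m)}\ \sup_{X\in\cD}\|f(X)-g(X)\|_F=\max_{X\in\cD\cap\Delta}\|(I-J)f(X)\|_F .
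\]
\item[\textup{(ii)}] For every finite Borel measure $\mu$ on $\cD$,
\[
\inf_{g\in\Omega_{\RPE}^{H,d_H,r}}\ \int_{\cD}\|f-g\|_F^p\,d\mu=\int_{\cD\cap\Delta}\|(I-J)f\|_F^p\,d\mu .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are the observation of~\cite{luo}. The attention matrices are row-stochastic and all other operations are token-wise, so $g(\Delta)\subseteq\Delta$. The distance from $f(X)$ to $\Delta$ is $\|(I-J)f(X)\|_F$.

For the upper bounds we use Theorem~\ref{thm:closure} and Proposition~\ref{prop:standard} below. They show that every continuous $\tilde f$ with $\tilde f(\cD\cap\Delta)\subseteq\Delta$ is a uniform limit of members of $\Omega_{\RPE}^{1,d_H,1}(2d)$, and an $L^p(\mu)$ limit of members of $\Omega_{\RPE}^{1,d_H,1}$. Further heads, neurons and columns can be left unused. It remains to choose $\tilde f$ close to $f$.

For (i), let $\rho$ be the right-hand side, and let $\pi$ be the nearest-point projection onto the closed Frobenius ball of radius $\rho$ about $0$. Put $\tilde f=f-\pi((I-J)f)$. Then $\|f-\tilde f\|_F\le\rho$ on $\cD$, and $\tilde f=Jf$ on $\cD\cap\Delta$.

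For (ii), put $\tilde f_k=f-\chi_k(I-J)f$, where $\chi_k(X)=\max\{0,1-k\operatorname{dist}(X,\Delta)\}$. Again $\tilde f_k=Jf$ on $\cD\cap\Delta$. By dominated convergence, $\int\|f-\tilde f_k\|_F^p\,d\mu$ tends to the right-hand side as $k\to\infty$.
\end{proof}

\paragraph{Discussions.} By (i), a continuous function can be approximated uniformly if and only if it sends constant sequences to constant sequences. Uniform universality on $\cD$ therefore holds exactly when $\cD\cap\Delta=\emptyset$, for instance when every input contains a start token and some other token. For the target $(2M,0,\dots,0)^\top$ used in~\cite{luo}, the best error is $2M\sqrt{1-1/n}$, which is the lower bound in their proof.

By (ii), universality in $L^p(\mu)$ holds exactly when $\mu(\cD\cap\Delta)=0$. This includes Lebesgue measure, so the T5 class $\Omega_{\RPE}^{1,1,1}$ already has the property that Theorem~\ref{thm:luo}(ii) gives for URPE. In case (b) of Definition~\ref{def:standard}, a single attention layer suffices (Remark~\ref{rem:one}).

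Over a finite vocabulary, Lemma~\ref{lem:interpolate} gives more: any task can be solved exactly on all non-constant sequences. This applies to the two synthetic tasks of~\cite{luo}. The low accuracy reported there for three-layer T5 models is thus not a limit on the expressive power of deep ones.

\section{Deciding Which Transformers are Universal Approximators}\label{sec:general}

We first determine when a single function can be approximated. We then deduce conditions under which all continuous functions can be.

\subsection{A Necessary and Sufficient Condition for Approximating a Function}

A set $\cP$ of $n\times n$ matrices is \emph{available} at head size $d_H$ if, for each $P\in\cP$, a head of that size can have $A(Z)=P$ for all $Z$. For a finite set $S$ of sequences, we identify a function $z$ on $S\times[n]$ with a map $S\to\R^n$, and we put $(Pz)(X)=P\,z(X)$.

\begin{definition}\label{def:stable}
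A partition of $S\times[n]$ into cells is \emph{stable} for $\cP$ if
\begin{itemize}
\item[(S1)] $X_i=Y_j$ whenever $(X,i)$ and $(Y,j)$ lie in the same cell;
\item[(S2)] whenever $z$ is constant on cells, so is $Pz$, for every $P\in\cP$.
\end{itemize}
Write $(X,i)\sim(Y,j)$ if these pairs share a cell of some stable partition of $\{X,Y\}\times[n]$. A function $f$ is \emph{consistent} on a set of sequences if $f(X)_i=f(Y)_j$ whenever $X,Y$ are in that set and $(X,i)\sim(Y,j)$.
\end{definition}

This is color refinement with weighted edges. For stochastic matrices it is the probabilistic bisimulation of Larsen and Skou~\cite{larsen}.

Call an architecture \emph{static} if its attention matrices are $\softmax(QK^\top+B)\odot C$, where $B\in\mathcal B$ and $C\in\mathcal C$ range over fixed nonempty sets of matrices and $\one\one^\top\in\mathcal C$. Entries of $B$ may be $-\infty$, provided each row has a finite entry. Examples are T5, ALiBi~\cite{alibi}, masked attention, and URPE with a T5 bias. For a static architecture we always take
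\begin{equation}\label{eq:static}
\cP=\{\softmax(B)\odot C: B\in\mathcal B,\ C\in\mathcal C\},
\end{equation}
which is available at head size $1$.

\begin{theorem}\label{thm:closure}
Let $\cP$ be available at head size $d_H$, let $f:\cD\to\R^{n\times d}$ be continuous, and let $\mu$ be a finite Borel measure on $\cD$.
\begin{itemize}
\item[\textup{(i)}] If $f$ is consistent on $\cD$, it is a uniform limit of members of $\Omega^{1,d_H,1}(2d)$ with $W_{\rm in}=[I_d\ \ 0]$.
\item[\textup{(ii)}] If $f$ is consistent on a Borel set of full $\mu$-measure, it is an $L^p(\mu)$ limit of members of $\Omega^{1,d_H,1}$.
\end{itemize}
For a static architecture, the hypotheses of \textup{(i)} and \textup{(ii)} are also necessary, even if $m$, $H$, $d_H$ and $r$ are unrestricted.
\end{theorem}

Appendix~\ref{app:closure} contains the proof. Note that the approximating networks use only input-independent attention. In a static architecture, the term $QK^\top$ therefore adds nothing to the set of approximable functions.

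For a standard RPE, the relation $\sim$ is as small as it can be. We prove this in Appendix~\ref{app:standard}.

\begin{proposition}\label{prop:standard}
Let $B_{ij}=b(j-i)$ with $b$ as in Definition~\ref{def:standard}, and let $\cP=\{\softmax(tB):t\in\R\}$. If $(X,i)\sim(Y,j)$, then $X=Y$, and either $i=j$ or $X\in\Delta$. Hence every function that sends constant sequences to constant sequences is consistent.
\end{proposition}

Some hypothesis on $b$ is needed, and symmetry is not the only reason. Consider bidirectional ALiBi, with logits $-t|i-j|$, on a sequence $(x,y,x,x,y,x)$. With $\theta=e^{-t}$, the total weights that positions $1$ and $3$ give to $\{2,5\}$ are
\[
\frac{\theta+\theta^4}{1+\theta+\dots+\theta^5}=\frac{\theta}{1+\theta+\theta^2}=\frac{\theta+\theta^2}{1+2\theta+2\theta^2+\theta^3}.
\]
Together with reflection, this shows that the partition $\{1,3,4,6\},\{2,5\}$ is stable for all slopes $t$. Every such Transformer gives the same output at positions $1$ and $3$, although reflection does not exchange them.

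\subsection{Necessary and Sufficient Conditions for Universal Approximation}

A class is \emph{uniformly universal} if it uniformly approximates every continuous function on every compact $\cD$. It is \emph{$L^p$-universal} if it does so in $L^p$ for Lebesgue measure.

\begin{theorem}\label{thm:conditions}
For a static architecture, consider the following conditions on the set~\eqref{eq:static}.
\begin{itemize}
\item \textbf{Connectivity condition.} The directed graph on $[n]$ that has an edge $i\to j$ whenever $P_{ij}\ne0$ for some $P\in\cP$ is strongly connected.
\item \textbf{Asymmetry condition.} The identity is the only permutation matrix that commutes with every $P\in\cP$.
\item \textbf{Resolving condition.} The partition into singletons is the only partition of $[n]$ whose space of cell-constant vectors is invariant under every $P\in\cP$.
\end{itemize}
The class $\Omega^{1,1,1}$ is $L^p$-universal if and only if the connectivity and asymmetry conditions hold. The class $\Omega^{1,1,1}(2d)$ is uniformly universal if and only if the connectivity and resolving conditions hold. When the conditions fail, the union of all the classes $\Omega^{H,d_H,r}(m)$ is not universal in the corresponding sense either.
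\end{theorem}

The proof is in Appendix~\ref{app:conditions}. Row-stochastic matrices preserve the partition with one cell, so they always violate the resolving condition. A matrix $P$ for which $P\one$ has distinct entries guarantees it. The position-aware condition thus belongs with the uniform norm, and in that norm URPE is indeed stronger than RPE. The next corollary shows this without assuming a static architecture. It strengthens Theorem~\ref{thm:luo}(ii) while using only the case $u=0$ of the attentive condition.

\begin{corollary}\label{cor:urpe}
Suppose that, at each width, heads of size $1$ can realize $J$ and satisfy the position-aware condition. Then $\Omega^{1,1,1}(2d)$ is uniformly universal, and $\Omega^{1,1,1}$ approximates every continuous function in $L^p(\mu)$ for every finite Borel measure $\mu$ on $\cD$. Both conclusions hold for URPE and for APE.
\end{corollary}

\begin{proof}
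As in~\cite{luo}, a position-aware head with $W_V=0$ and $c_V=c$ adds $cv$ to the first column. APE can do this directly. Let $E\in\R^{n\times d}$ be the matrix added. For large $c$, the first coordinate of a token of a sequence in $\cD+E$ determines its position.

Take $\cP=\{J\}$, and let $(X,i)\sim(Y,j)$ with $X,Y\in\cD+E$. Then $i=j$ by (S1). By (S2), applied to indicators of cells, each cell contains equally many positions of $X$ and of $Y$. So $X$ and $Y$ have the same tokens, and hence $X=Y$. Every function is therefore consistent on $\cD+E$, and Theorem~\ref{thm:closure} applies to $f(\,\cdot-E)$.

URPE satisfies the hypotheses with zero logits: take $C=\one\one^\top$ for the first, and the upper triangular all-one matrix for the second.
\end{proof}

\section{Narrow Transformers are not Uniformly Universal}\label{sec:lower}

Our uniform results use width $2d$, whereas the $L^p$ results use width $d$. A difference of this order is unavoidable.

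\begin{theorem}\label{thm:lower}
Let $\cD$ have nonempty interior. There is a continuous $f:\cD\to\R^{n\times d}$, vanishing on $\cD\cap\Delta$, with the following property. If $m\ge d$ and
\begin{equation}\label{eq:narrow}
nm+\max\{nHd_H,\ \min(r,m)\}<\lfloor 3nd/2\rfloor ,
\end{equation}
then $\sup_{X\in\cD}\|f(X)-g(X)\|_F\ge1$ for every $g\in\Omega^{H,d_H,r}(m)$. This holds for arbitrary continuous attention matrices, with or without APE.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It shows that a narrow Transformer of any depth is close to a map that becomes injective when a few output coordinates are added. The Borsuk--Ulam theorem rules this out near a suitable $f$.

\paragraph{Discussions.} For $H=d_H=r=1$, the least width at which the formula in Theorem~\ref{thm:main}(i) holds for all $\cD$ and $f$ lies between $\lfloor3d/2\rfloor-1$ and $2d$. The same bounds apply to uniform universality with APE or URPE. For $(H,d_H,r)=(2,1,4)$ and $m=d\ge5$, condition~\eqref{eq:narrow} holds for every $n\ge2$. So Theorem~\ref{thm:luo}(ii), and the APE theorem of~\cite{yun}, become false if $L^p$ is replaced by the uniform norm.

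\section{Related Work}

\textbf{Universality of Transformers.} Yun et al.~\cite{yun} introduced the scheme of quantization, contextual mapping and memorization that our $L^p$ proof follows. Kajitsuka and Sato~\cite{kajitsuka} showed that one softmax layer suffices for a contextual mapping. The closest $L^p$ result is due to Cheng et al.~\cite{cheng}. For $d\ge2$ and Lebesgue measure, they reduce universality to distinguishing the tokens of sequences without repetitions, and for sparse attention they prove universality up to the automorphisms of a connected pattern. In that setting, their criterion offers another route from our separation arguments to $L^p$-universality, and Remark~\ref{rem:one} uses their analyticity idea. It does not cover $d=1$, measures that charge repeated tokens, or the uniform norm. With APE, de Feo~\cite{defeo} proves uniform and $L^p(\mu)$ universality for general activations. That paper and Hong et al.~\cite{hong} also give approximation rates, which we do not. Horbatko~\cite{horbatko} proves a universality result for causal RoPE Transformers with sequence-level adapters that supply an absolute positional code. Theorem~\ref{thm:main} uses no such code.

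\textbf{Color refinement.} Passing from separation to approximation by the Stone--Weierstrass theorem is standard for graph networks~\cite{keriven,azizian}. The distinguishing power of graph Transformers with relative encodings has been described by Weisfeiler--Leman tests~\cite{zhang,black}. Theorem~\ref{thm:closure} is in this tradition. What we add is its realization at widths $2d$ and $d$, and the computation of the resulting relation for sequence RPEs.

\textbf{Narrow networks.} Keeping the input while accumulating the output in extra coordinates goes back to~\cite{hanin,kidger}. Residual networks with one neuron per block are studied in~\cite{lin,zhou}. Lemma~\ref{lem:channel} computes in a register that is already occupied, an idea that we take from Ben-Or and Cleve~\cite{benor}. Width lower bounds through approximation by embeddings were developed for multilayer perceptrons by Hwang~\cite{hwang} and Kim et al.~\cite{kim}. We apply this approach to layers that need not be limits of injective maps. Our target function uses polynomial multiplication, which Hopf~\cite{hopf} used to map projective spaces into Euclidean space.

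\section{Conclusion}

Constant sequences are the only obstruction to approximation by sufficiently wide Transformers with a standard RPE. RPE and URPE are equally expressive in $L^p$ for Lebesgue measure, and at width $2d$ they differ in the uniform norm only through this obstruction.

Several questions remain. The optimal width is located only between about $3d/2$ and $2d$. Theorem~\ref{thm:lower} says nothing when $Hd_H\ge d/2$, so the uniform closure at width $d$ with many heads is not determined. Our constructions also assume exact arithmetic, omit normalization, and give no bound on depth.

\appendix

\section{Proof of Theorem~\ref{thm:closure}}\label{app:closure}

We first approximate consistent functions by polynomial features. We then compute these features uniformly with one extra column each, and exactly on finite sets with no extra column. The last subsection combines the steps.

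We use an elementary fact: a unital algebra of real functions on a finite set consists of exactly the functions that are constant on the cells of some partition.

\subsection{Polynomial features}

Let $\cF$ be the smallest linear space of maps $u:\R^{n\times d}\to\R^n$ that contains the constant map $\one$ and the $d$ columns of $X$, and is closed under entry-wise products and under $u\mapsto Pu$ for $P\in\cP$. Its members are polynomial maps.

\begin{lemma}\label{lem:features}
Every map whose columns lie in $\cF$ is consistent on $\R^{n\times d}$. Conversely, if $f$ is continuous and consistent on a compact set $\cK$, then $f$ is a uniform limit of such maps on $\cK$.
\end{lemma}

\begin{proof}
Given a stable partition, the generators of $\cF$ are constant on cells by (S1). Linear combinations and products preserve this property, and so does each $P$ by (S2). This proves the first claim.

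Now regard $\cF$ as a unital algebra of continuous functions on $\cK\times[n]$. By the Stone--Weierstrass theorem, its closure contains every continuous function that takes equal values at any two points not separated by $\cF$. Suppose that $\cF$ does not separate $(X,i)$ and $(Y,j)$. The restrictions of $\cF$ to $\{X,Y\}\times[n]$ are exactly the cell-constant functions of some partition, and the two pairs share a cell. This partition satisfies (S1) because $\cF$ contains the columns, and (S2) because $\cF$ is closed under $\cP$. Hence $(X,i)\sim(Y,j)$ and $f(X)_i=f(Y)_j$. So every column of $f$ lies in the closure of $\cF$.
\end{proof}

\subsection{Computing a feature with one extra column}

Write a state of width $d+1$ as $(X,y)\in\R^{n\times d}\times\R^n$. The maps
\begin{equation}\label{eq:moves}
(X,y)\mapsto(X,\ y+aPy),\qquad (X,y)\mapsto\bigl(X,\ y+a\ReLU(Xw+\beta y+c\one)\bigr),
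\end{equation}
with $P\in\cP$, $w\in\R^d$ and $a,\beta,c\in\R$, are an attention layer with one head and a feed-forward layer with one neuron.

\begin{lemma}\label{lem:channel}
For every $u\in\cF$, the map $T_u(X,y)=(X,y+u(X))$ is a locally uniform limit of compositions of the maps~\eqref{eq:moves}.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the closure of the set of these compositions under locally uniform convergence. Composition of continuous maps is continuous in this topology, so $\mathcal G$ is closed under composition. Let $\mathcal U$ be the set of continuous $u:\R^{n\times d}\to\R^n$ such that $T_{tu}\in\mathcal G$ for all $t\in\R$. It is a linear space, closed under locally uniform limits. It contains $\one$, and it contains the columns of $X$ because $s=\ReLU(s)-\ReLU(-s)$.

For $\lambda>0$, the scaling $D_\lambda(X,y)=(X,\lambda y)$ lies in $\mathcal G$: apply $y\mapsto y+(\lambda-1)\ReLU(y)$ and then $y\mapsto y-(\lambda-1)\ReLU(-y)$.

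Let $V$ be either $\ReLU$ or multiplication by some $P\in\cP$. Then $U_a(X,y)=(X,y+aV(y))$ is one of the maps~\eqref{eq:moves}. For $u\in\mathcal U$ and $t\in\R$, direct substitution gives
\[
\bigl(D_{1/\lambda}\circ T_{-u}\circ U_{\lambda t}\circ T_u\circ D_\lambda\bigr)(X,y)=\bigl(X,\ y+t\,V(u(X)+\lambda y)\bigr).
\]
This map lies in $\mathcal G$, and it converges locally uniformly to $T_{tV(u)}$ as $\lambda\downarrow0$. Thus $\mathcal U$ is closed under $\cP$ and under $\ReLU$.

The function $s\mapsto s^2$ is a locally uniform limit of linear combinations of $1$, $s$ and the functions $\ReLU(s-c)$. So $\mathcal U$ is closed under entry-wise squares, and by polarization under products. Hence $\cF\subseteq\mathcal U$.
\end{proof}

\subsection{Token-wise maps and quantization}

A feed-forward layer with one neuron can apply to each token $x$ a translation, or a map $x\mapsto x+\ReLU(\langle x,w\rangle-c)\,a$ with $a,w\in\R^d$. We call these \emph{one-neuron maps}.

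\begin{lemma}\label{lem:tokenwise}
\textup{(a)} Every map from a finite subset of $\R^d$ to $\R^d$ is the restriction of a composition of one-neuron maps.

\textup{(b)} Let $I_1,\dots,I_s$ be disjoint compact intervals. Some composition of one-neuron maps replaces every coordinate of every $x\in(I_1\cup\dots\cup I_s)^d$ by the left endpoint of its interval.
\end{lemma}

\begin{proof}
(a) Choose $w\ne0$ such that the given points have distinct heights $\langle x,w\rangle$. Translate them so that all are higher than every target. Let $x$ be the highest point and $y$ its target. Choose $c$ below the height of $x$ and above the heights of all other current points. The one-neuron map with $a=(y-x)/(\langle x,w\rangle-c)$ sends $x$ to $y$ and fixes the others. The moved point is now lower than all points not yet treated, so the step can be repeated.

(b) We treat one coordinate at a time, so assume $d=1$. Translate the intervals above all the targets. If the highest interval now begins at $c$, the map $x\mapsto x-\ReLU(x-c)$ collapses it to $c$ and fixes everything below. Move $c$ to its target as in (a), and repeat.
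\end{proof}

\subsection{Exact interpolation}

\begin{lemma}\label{lem:interpolate}
If $S$ is finite and $f:S\to\R^{n\times d}$ is consistent, then some $g\in\Omega^{1,d_H,1}$ equals $f$ on $S$.
\end{lemma}

\begin{proof}
A network $g$ partitions $S\times[n]$ according to the value of $g(X)_i$. Among the networks in $\Omega^{1,d_H,1}$ whose partition satisfies (S1), which include the identity, choose one with the most cells. We claim that its partition also satisfies (S2).

Let $P\in\cP$, and let $z$ be a cell-constant function with different values on different cells. By Lemma~\ref{lem:tokenwise}(a), we can append layers that turn the token at $(X,i)$ into $(z(X)_i,0,\dots,0)$. One attention layer then changes the first column to $z+\varepsilon Pz$. For small $\varepsilon>0$, different cells still receive different values, so the new partition refines the old one. By maximality the two are equal, and hence $Pz$ is cell-constant. The functions $z$ just considered form a nonempty open subset of the space of cell-constant functions, so they span it. This proves (S2).

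The restriction of a stable partition to $\{X,Y\}\times[n]$ is stable, since its cell-constant functions extend to cell-constant functions on $S\times[n]$. So pairs in one cell are related by $\sim$, and $f(X)_i$ depends only on $g(X)_i$. A last use of Lemma~\ref{lem:tokenwise}(a) maps $g(X)_i$ to $f(X)_i$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of (i)]
By Lemma~\ref{lem:features}, we may assume that the columns $u_1,\dots,u_d$ of $f$ lie in $\cF$. Start from $[X\ \ 0]$. For $a=1,\dots,d$, apply Lemma~\ref{lem:channel} to $u_a$ on the compact set $\cD\times\{0\}$, with column $d+a$ in the role of $y$. These layers change no other column. Let $W_{\rm out}$ select the last $d$ columns.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\eta>0$, and let $R$ bound the absolute values of the entries of $f$ on $\cD$. By inner regularity, $f$ is consistent on a compact $\cK\subseteq\cD$ with $\mu(\cD\setminus\cK)<\eta$. Lemma~\ref{lem:features} gives a polynomial map $F$, consistent everywhere, with $\|F-f\|_F<\eta$ on $\cK$. Choose $\delta>0$ such that $\|F(X)-F(X')\|_F<\eta$ whenever $X\in\cK$ and all entries of $X-X'$ have absolute value at most $\delta$.

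Finitely many intervals $[k\delta,(k+1)\delta)$, $k\in\mathbb Z$, cover all entries of members of $\cK$. Shorten them to $[k\delta,(k+1)\delta-\gamma]$, and let $\cK'$ consist of the $X\in\cK$ whose entries all lie in the shortened intervals. As $\gamma\downarrow0$, the sets $\cK'$ increase to $\cK$. Fix $\gamma>0$ with $\mu(\cK\setminus\cK')<\eta$.

Let $q$ be the quantizer of Lemma~\ref{lem:tokenwise}(b), and let $g_0$ interpolate $F$ on the finite set $q(\cK')$, by Lemma~\ref{lem:interpolate}. Then $\|g_0\circ q-f\|_F<2\eta$ on $\cK'$. Finally clip each coordinate to $[-R,R]$, using $x\mapsto x-\ReLU(x-R)$ and $x\mapsto x+\ReLU(-x-R)$. Clipping does not increase the error. The resulting network $g$ satisfies
\[
\int_\cD\|f-g\|_F^p\,d\mu\le(2\eta)^p\mu(\cD)+2\eta\,\bigl(2R\sqrt{nd}\bigr)^p,
\]
which tends to $0$ with $\eta$.
\end{proof}

\begin{proof}[Proof of necessity]
Let the architecture be static, and fix a stable partition of $\{X,Y\}\times[n]$. We show that the hidden tokens of any network are constant on cells. This holds at the input by (S1), and token-wise operations preserve it. Suppose it holds before an attention layer. Consider a head with bias $B$ and multiplier $C$, and put $P=\softmax(B)$. Let $k_\kappa$ and $v_\kappa$ be the key and value on the cell $\kappa$, and let $1_\kappa$ be its indicator. At a pair $(Z,l)$ with query $q$, the head outputs
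\begin{equation}\label{eq:head}
\frac{\sum_\kappa e^{\langle q,k_\kappa\rangle}\,\bigl((P\odot C)1_\kappa\bigr)(Z)_l\ v_\kappa}{\sum_\kappa e^{\langle q,k_\kappa\rangle}\,(P1_\kappa)(Z)_l}.
\end{equation}
Both $P$ and $P\odot C$ belong to $\cP$, so this is cell-constant by (S2).

Hence every network is consistent. Consistency passes to pointwise limits, and an $L^p(\mu)$-convergent sequence has a subsequence that converges on a Borel set of full measure.
\end{proof}

\section{Proof of Proposition~\ref{prop:standard}}\label{app:standard}

\begin{proof}
Fix a stable partition of $\{X,Y\}\times[n]$ in which $(X,i)$ and $(Y,j)$ share a cell. Apply (S2) to $J=\softmax(0)$ and the indicator $1_\kappa$ of a cell. It follows that $\kappa$ contains the same fraction $\rho_\kappa>0$ of the positions of $X$ and of $Y$. In particular, $X$ and $Y$ have the same set of tokens, which settles the case $X\in\Delta$. Assume now that $X\notin\Delta$. Then there are at least two cells, so $0<\rho_\kappa<1$ for every $\kappa$.

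The cell-constant functions form a closed subspace that is invariant under every $\softmax(tB)$. It is therefore invariant under
\[
\frac{d}{dt}\Big|_{t=0}\softmax(tB)=\frac1nB(I-J).
\]
So, for each cell $\kappa$, the function
\begin{equation}\label{eq:psi}
\psi_\kappa(Z,k)=\sum_{l=1}^n b(l-k)\bigl(1_\kappa(Z,l)-\rho_\kappa\bigr)
\end{equation}
is cell-constant. Each coefficient $1_\kappa(Z,l)-\rho_\kappa$ is a nonzero rational number.

We claim that pairs in the same cell have the same position. Suppose instead that $(Z,k)$ and $(Z',k')$ share a cell and $k<k'$.

\emph{Case (a).} Here $\psi_\kappa(Z,k)=1_\kappa(Z,k+1)-\rho_\kappa\ne0$, while $\psi_\kappa(Z',n)=0$. Hence $k'<n$, and $1_\kappa(Z,k+1)=1_\kappa(Z',k'+1)$ for all $\kappa$. So $(Z,k+1)$ and $(Z',k'+1)$ also share a cell. The step can be repeated indefinitely, which is impossible.

\emph{Case (b).} The number $b(n-k)$ has a nonzero rational coefficient in $\psi_\kappa(Z,k)$ and does not occur in $\psi_\kappa(Z',k')$. This contradicts linear independence.

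The claim gives $i=j$. For each $k$, the cell of $(X,k)$ contains a position of $Y$, which must be $(Y,k)$. By (S1), $X=Y$.
\end{proof}

\begin{remark}\label{rem:one}
In case (b), one attention layer suffices for Lemma~\ref{lem:interpolate}, and hence for Theorem~\ref{thm:main}(ii). Use Lemma~\ref{lem:tokenwise}(a) to write a real label for each token of $S$ into the first column $z$, and apply $z\mapsto z+\varepsilon\softmax(tB)z$. The difference of the results at $(X,i)$ and $(Y,j)$ is real-analytic in $\varepsilon$, $t$ and the labels. Suppose it vanishes identically. Setting $t=0$ shows that each token has the same frequency in $X$ and $Y$. Differentiating at $t=0$ gives $\psi_\kappa(X,i)=\psi_\kappa(Y,j)$, where $\kappa$ in~\eqref{eq:psi} is now the set of occurrences of any one token. If $X\notin\Delta$, comparing coefficients gives $i=j$ and then $X=Y$. Generic parameters therefore separate all pairs except those within one constant sequence, and Lemma~\ref{lem:tokenwise}(a) assigns the outputs.
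\end{remark}

\section{Proof of Theorem~\ref{thm:conditions}}\label{app:conditions}

\begin{proof}
\textbf{Sufficiency.} Assume connectivity. Fix a stable partition of $\{X,Y\}\times[n]$ in which $(X,i)$ and $(Y,j)$ share a cell, and suppose that
\begin{equation}\label{eq:single}
\text{each cell contains at most one position of $X$ and at most one of $Y$.}
\end{equation}
If $(X,k)$ and $(Y,k')$ share a cell and $P_{kl}\ne0$, then (S2), applied to the indicator of the cell of $(X,l)$, shows that this cell contains a position of $Y$. By connectivity, every $(X,k)$ therefore shares a cell with some $(Y,\sigma(k))$. By~\eqref{eq:single}, $\sigma$ is a permutation and $\sigma(i)=j$. Applying (S2) to the same indicators gives $P_{kl}=P_{\sigma(k)\sigma(l)}$ for all $k,l$ and $P\in\cP$. If $\sigma$ is the identity, then $(X,i)=(Y,j)$ by (S1).

Under the asymmetry condition, restrict to sequences with distinct tokens. These have full Lebesgue measure. Then~\eqref{eq:single} follows from (S1), and $\sigma$ must be the identity. Every function is consistent on this set, and Theorem~\ref{thm:closure}(ii) applies.

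Under the resolving condition, let $X$ and $Y$ be arbitrary. The vectors $u\in\R^n$ for which $(Z,k)\mapsto u_k$ is cell-constant form a unital algebra that is invariant under $\cP$. By the resolving condition, this algebra is $\R^n$. So pairs in one cell have the same position, which gives~\eqref{eq:single} and forces $\sigma$ to be the identity. Every function is consistent, and Theorem~\ref{thm:closure}(i) applies.

\textbf{Necessity.} Take $\cD=[0,1]^{n\times d}$, and let $E\in\R^{n\times d}$ have distinct rows.

Suppose that $j$ cannot be reached from $i$. Since $\softmax(B)\in\cP$ for every $B\in\mathcal B$, we have $B_{kl}=-\infty$ whenever $k$ is reachable from $i$ and $l$ is not. Thus $g(X)_i$ does not depend on $X_j$, for any network $g$. A target with $f(X)_i=X_j$ then has positive distance from all networks, in both norms.

Suppose that a permutation matrix $\Pi\ne I$ commutes with $\cP$. As in~\eqref{eq:head}, a head depends on $B$ and $C$ only through $\softmax(B)$ and $\softmax(B)\odot C$. So every network satisfies $g(\Pi X)=\Pi g(X)$. Since $\Pi$ preserves Lebesgue measure on $\cD$, the $L^p$ distance from $g$ to the constant target $E$ is at least $\|E-\Pi E\|_F/2>0$.

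Finally, a partition that violates the resolving condition is a stable partition of $\{0\}\times[n]$. The constant target $E$ is then not consistent, so by Theorem~\ref{thm:closure} it is not a uniform limit of networks.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $N=nd$ and $s=\lfloor N/2\rfloor-1$. Identify $\R^{n\times d}$ with $\R^N$, so that the Frobenius norm is the Euclidean norm $|\cdot|$. Call a continuous $g:\cD\to\R^N$ \emph{liftable} if there is a continuous $u:\cD\to\R^s$ such that $(g,u)$ is injective. We show that narrow Transformers are limits of liftable maps, and then construct a target that is far from all liftable maps.

\subsection{Lifting a narrow Transformer}

\begin{lemma}\label{lem:lift}
If $m\ge d$ and~\eqref{eq:narrow} holds, then every network in Theorem~\ref{thm:lower} is a uniform limit of liftable maps.
\end{lemma}

\begin{proof}
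Let $M=nm$ and $k=\max\{nHd_H,\min(r,m)\}$. Then $M\ge N$, and~\eqref{eq:narrow} says that $M+k-N\le s$. In particular, $1\le k<M$.

Call a continuous $U:\R^M\to\R^M$ an \emph{update} if all increments $U(z)-z$ lie in one subspace of dimension $k$. Translations are updates. Apart from its output bias, an attention layer adds a matrix whose rows lie in the span of the rows of the matrices $W_O^h$. Such matrices form a space of dimension at most $nHd_H$, so this is an update. Apart from its output bias, a feed-forward layer is a composition of $n$ updates, each of which changes one token within the row space of $W_2$. So the network has the form
\[
g=\pi\circ U_L\circ\dots\circ U_1\circ\iota,
\]
with updates $U_l$ and affine maps $\iota:\R^N\to\R^M$ and $\pi:\R^M\to\R^N$. Since $M\ge N$, an arbitrarily small perturbation makes $\iota$ injective and $\pi$ surjective. It suffices to treat that case.

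In suitable linear coordinates $(a,b)\in\R^{M-k}\times\R^k$, an update is $U(a,b)=(a,\phi(a,b))$. For $\delta\ge0$, define a map of $\R^M\times\R^k$ to itself by
\[
U^\delta(a,b,c)=\bigl(a,\ \phi(a,b)+c,\ \delta b\bigr).
\]
It is injective for $\delta>0$, and $U^0(z,0)=(U(z),0)$. Hence
\[
G_\delta(X)=(U_L^\delta\circ\dots\circ U_1^\delta)(\iota(X),0)
\]
is injective for $\delta>0$. It is jointly continuous in $(\delta,X)$, so $G_\delta\to G_0$ uniformly on $\cD$ as $\delta\downarrow0$.

Complete the surjection $(z,c)\mapsto\pi(z)$ to an affine isomorphism $\Lambda:\R^{M+k}\to\R^N\times\R^{M+k-N}$. The first component of the injective map $\Lambda\circ G_\delta$ is liftable, since $M+k-N\le s$, and it converges uniformly to $g$.
\end{proof}

\subsection{The target function}

Let $\Sigma$ be the unit sphere of $\R^{s+1}$, and let $\mathbb B^k$ denote the closed unit ball of $\R^k$.

\begin{lemma}\label{lem:target}
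There are continuous maps $f:\cD\to\R^N$ and $\xi:\Sigma\times\mathbb B^N\to\cD$ such that $f=0$ on $\cD\cap\Delta$ and, for all $(v,w)$,
\[
\xi(v,w)\ne\xi(-v,-w),\qquad f(\xi(v,w))-f(\xi(-v,-w))=2w .
\]
\end{lemma}

\begin{proof}
Identify the target space $\R^N$ with the real polynomials in $t$ of degree less than $N$, and $\R^{s+1}$ with the space $V$ of those of degree at most $s$. Let $W$ be the space of polynomials of degree at most $s+1$, with the ray $\{-\lambda t^{s+1}:\lambda\ge0\}$ removed. It is open, it is star-shaped about $t^{s+1}$, and it contains $V\setminus\{0\}$.

For $v\in W$, multiplication by $v$ maps $V$ injectively into $\R^N$, because $2s+1<N$. The orthogonal complements $(vV)^\perp$ form a smooth vector bundle over $W$. Since $W$ is star-shaped, this bundle is trivial. So there are linear isomorphisms $\nu(v):\R^{N-s-1}\to(vV)^\perp$ that depend smoothly on $v$. On the $N$-dimensional open set $(V\setminus\{0\})\times\R^{N-s-1}$, define
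\[
\varphi(v,y)=v^2+\nu(v)y .
\]
Its differential at $(v,0)$ is $(\dot v,\dot y)\mapsto2v\dot v+\nu(v)\dot y$, which is invertible. Apply the inverse function theorem with $v$ as a parameter in the compact set $\Sigma$. It gives $\rho>0$ and a continuous map $\xi_0$ on $\Sigma\times\mathbb B^N$ such that
\[
\varphi(\xi_0(v,w))=v^2+\rho w,\qquad |\xi_0(v,w)-(v,0)|\le\tfrac12 .
\]
The inequality implies that $\xi_0(v,w)\ne\xi_0(-v,-w)$.

The image $\cK$ of $\xi_0$ is compact. Since $\Delta$ is a proper subspace, $\cD\setminus\Delta$ contains a ball, and some invertible affine map $\alpha$ sends $\cK$ into that ball. Put $\xi=\alpha\circ\xi_0$. Define $f=\rho^{-1}\varphi\circ\alpha^{-1}$ on $\alpha(\cK)$ and $f=0$ on $\cD\cap\Delta$, and extend $f$ to $\cD$ by Tietze's theorem. The required identity follows from $(-v)^2=v^2$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}
Take $f$ and $\xi$ from Lemma~\ref{lem:target}. Suppose that a network satisfying~\eqref{eq:narrow} has uniform error less than $1$. By Lemma~\ref{lem:lift}, there is a continuous injection $G=(g,u):\cD\to\R^N\times\R^s$ with $\sup_\cD|g-f|<1$. On $\Sigma\times\mathbb B^N$, put
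\[
\Psi(v,w)=G(\xi(v,w))-G(\xi(-v,-w)).
\]
This map is odd, and it has no zero because $G$ is injective. Its $\R^N$ component is at distance less than $2$ from $2w$.

Extend $\Psi$ to $\mathbb B^{s+1}\times\partial\mathbb B^N$ by
\[
\Psi(\tau v,w)=\tau\,\Psi(v,w)+(1-\tau)(2w,0)\qquad(v\in\Sigma,\ 0\le\tau\le1,\ |w|=1).
\]
The extension is continuous and odd. It has no zero, since its $\R^N$ component is still at distance less than $2$ from the vector $2w$, which has length $2$.

We have obtained a continuous odd map without zeros from $\partial(\mathbb B^{s+1}\times\mathbb B^N)$ to $\R^{N+s}$. Radial projection identifies this boundary with the sphere $S^{N+s}$ and commutes with negation. The Borsuk--Ulam theorem states that every continuous odd map $S^{N+s}\to\R^{N+s}$ has a zero, a contradiction.
\end{proof}

\end{document}
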